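\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newenvironment{proofof}[1]{\par\medskip\noindent{\it Proof of #1:}}{\qed\medskip}
\newcommand{\AND}{{\tt AND}}
\newcommand{\OR}{{\tt OR}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ua}{U_{and}}
\newcommand{\Uo}{U_{or}}
\newcommand{\ua}{\hat u_{and}}
\newcommand{\uo}{\hat u_{or}}

\begin{document}

\title{The AND-OR Game with Many Items\\ and a Subadditive Bidder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study simultaneous first price auctions for $m\ge2$ items between two
bidders with complete information. The \AND{} bidder needs all the items.
His opponent has a monotone subadditive valuation that is positive on every
item. Hassidim, Kaplan, Mansour and Nisan characterized the mixed
equilibria for two identical items and a unit demand opponent. We
characterize them for every $m$ and every such valuation. Like them, we
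assume that ties are broken item by item, and that the opponent's
single-item values sum to more than the value of \AND. The equilibria are
indexed by price vectors at which the opponent demands all the items. When
she values every pair of items at less than the sum of its two values, this
vector gives her strategy and all expected payments in closed form. The
two-item uniqueness theorem extends to a unit demand bidder on $m$
identical items, even under arbitrary tie breaking. In contrast, a unit
demand bidder with a unique favorite item has a continuum of equilibrium
utilities.
\end{abstract}

\section{Introduction}

A market for indivisible items need not have prices that clear it. One can
still sell the items in simultaneous first price auctions and ask what the
bidders will do. The pure Nash equilibria of this game correspond to the
Walrasian equilibria of the market \cite{Bik99,HKMN11}, so in the absence
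of clearing prices any prediction has to come from mixed equilibria. These
are distributions over vectors of bids, and it is rarely possible to
describe all of them.

The basic test case is the \AND-\OR{} game. The \AND{} player has value $1$
for the set of all items and no value for anything less, and the \OR{}
player has value $v$ for any nonempty set. Hassidim, Kaplan, Mansour and
Nisan \cite{HKMN12} solved it for two items and $v>1/2$, assuming that a
tie on one item is broken without looking at the other. They proved that
the equilibrium is essentially unique: the only freedom lies in how \AND{}
correlates his positive bids.

We solve the game for any number of items, and we let \OR{} have any
monotone subadditive valuation $w$ whose single-item values are positive
and sum to more than $1$. We keep the assumption on ties. Every equilibrium
turns out to be built on a \emph{base}, a price vector $\ell$ at which
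\OR{} demands all the items. The \AND{} player either bids at most $\ell$
on every item or bids more than $\ell$ on every item. His marginal
distributions above $\ell$, and the utilities of both players, are explicit
functions of $\ell$.

Call $w$ \emph{strict} if every pair of items is worth less than the sum of
its two values. This covers all unit demand valuations with positive
values. For strict $w$, the \OR{} player bids $\ell$ and raises her bid on
at most one item, with a distribution that $\ell$ determines
(Theorem~\ref{thm:main}). For other $w$ we describe her strategy only
implicitly, and we show that $\ell$ need not determine it
(Theorem~\ref{thm:general}). The characterization has the following
consequences.
\begin{itemize}
\item The characterization of \cite{HKMN12} holds for all $m\ge2$ and
$v>1/m$, with no assumption on ties (Corollary~\ref{cor:identical}).
\item Essential uniqueness is fragile. Already for two items, a unit demand
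bidder with unequal values has a continuum of equilibrium utilities
(Corollary~\ref{cor:unit}).
\item For strict $w$ we determine which item-by-item tie breaking rules
admit an equilibrium (Theorem~\ref{thm:exist}).
\item Over this class of two-bidder games, the worst ratio of optimal to
equilibrium welfare is $\sqrt{m/2}+O(1)$, whether one takes the worst or
the best equilibrium (Theorem~\ref{thm:welfare}).
\end{itemize}

\smallskip
\noindent{\bf Related Work:}
The closest work is \cite{HKMN12}, whose journal version \cite{HKMN16} also
concerns two identical items. We borrow from it the idea of making the bids
of \AND{} maximally correlated, as well as the usual argument against gaps
in a bid distribution. Its proof shows that the correlated strategy is
again part of an equilibrium, and that the lowest bids are zero. The first
step uses the fact that \OR{} cares only about whether she wins something,
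and the second is false for general $w$. Our Lemmas~\ref{lem:align}
and~\ref{lem:identity} take the place of these steps.

One equilibrium of the game with $m$ identical items was found earlier in
\cite{HKMN11}, which lists the characterization of all equilibria of its
examples as an open question. That paper also gives lower bounds of
$\Omega(\sqrt m)$ on the price of anarchy and $\Omega(\sqrt{m/\log m})$ on
the price of stability, and deduces from \cite{SZ90} that an equilibrium
exists for some tie breaking rule.

When all bidders are subadditive, Feldman et al.\ \cite{FFGL13} bound the
price of anarchy by $2$. Christodoulou et al.\ \cite{CKST16} show that this
is tight, using the \AND-\OR{} bid distributions. For a single item,
Feldman, Lucier and Nisan \cite{FLN16} describe the outcomes of all
correlated equilibria.

Szentes \cite{Sze07} and Szentes and Rosenthal \cite{SR03} construct
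symmetric equilibria for two identical bidders. Kovenock and Roberson
\cite{KR10} study an all-pay relative of the \AND-\OR{} game, in which the
attacker of a weakest-link network attacks at most one target. Our use of
randomized losing bids to support a price without ties follows Blume's
treatment of Bertrand competition \cite{Blu03}.

\section{The Game: Model and preliminaries}\label{sec:model}

The items are $M=\{1,\dots,m\}$, with $m\ge2$. The \AND{} player (he) has
value $1$ for $M$ and $0$ for any other set. The \OR{} player (she) has a
monotone subadditive valuation $w$ with $w(\emptyset)=0$ and
$w_i:=w(\{i\})>0$ for all $i$. Unless stated otherwise we assume
\[
W:=\sum_i w_i>1 .
\]
The case $W\le1$ is treated in Proposition~\ref{prop:small}. Let
$\sigma(T)=\sum_{i\in T}w_i-w(T)\ge0$. A set $T$ is \emph{additive} if
$\sigma(T)=0$, and $w$ is \emph{strict} if no pair is additive. By
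subadditivity, a strict valuation has no additive set of two or more items.
For a vector $z$ we write $z(T)=\sum_{i\in T}z_i$, and we compare vectors
coordinatewise.

Each player bids a vector in $[0,\infty)^m$.\footnote{A cap
$H\ge\max\{1,w(M)\}$ on the bids does not change the characterization.
Against a capped opponent, a bid exceeding $H$ has negative utility, and
the equilibria below never bid more than $w_i$ on item $i$.}
Each item goes to a highest bidder, who pays that bid, and utility is value
minus payment. A tie breaking rule is \emph{itemwise} if the winner of a
tie on item $i$ is a measurable function of $i$, the tied bid, and a random
seed independent of the bids. Rules are itemwise unless we say otherwise.

We denote the independent random bids of \AND{} and \OR{} by $X\sim\mu$ and
$Y\sim\nu$, the CDFs of $X_i$ and $Y_i$ by $F_i$ and $G_i$, and the set won
by \OR{} by $S$. We write $\Ex[Z;\mathcal E]$ for
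$\Ex[Z\mathbf 1_{\mathcal E}]$. A player who won all ties would get from a
pure bid the utility
\begin{align*}
\ua(x)&=\Pr[Y\le x]-\sum_i x_iG_i(x_i),\\
\uo(y)&=\Ex\,w(\{i:X_i\le y_i\})-\sum_i y_iF_i(y_i).
\end{align*}

Next we introduce the parameters of an equilibrium. The prices at which
\OR{} demands all the items form the polytope
\[
P=\{\ell\ge0:\ w(M)-\ell(M)\ge w(T)-\ell(T)\text{ for all }T\subseteq M\}.
\]
Every $\ell\in P$ satisfies $\ell_i\le w(M)-w(M\setminus\{i\})\le w_i$.
Throughout, $L=\ell(M)$.

\begin{definition}
A \emph{base} is a vector $\ell\in P$ such that $L\ge1$, or $\ell_i<w_i$
for all $i$. For a base $\ell$ we set
\begin{equation}\label{eq:ah}
a=\begin{cases}\dfrac{W-1}{W-L}&\text{if }L<1,\\[2mm]1&\text{if }L\ge1,\end{cases}
\qquad\quad h_i=a\ell_i+(1-a)w_i .
\end{equation}
\end{definition}

The zero vector is always a base. If $w$ is strict and submodular, then
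every point of $P$ is a base. When $L<1$ we have $0<a<1$,
$\ell_i<h_i<w_i$ and $h(M)=1$, and hence $h_i<1$.

\begin{definition}
The strategy $\nu_\ell$ of \OR{} is as follows. If $L\ge1$, she bids
$\ell$. If $L<1$, she bids a vector $Y\ge\ell$ that differs from $\ell$ on
at most one item, with
\begin{equation}\label{eq:G}
G_i(z)=\frac{1-h_i}{1-z}\qquad(\ell_i\le z\le h_i).
\end{equation}
\end{definition}

In the second case item $i$ is raised with probability
$(h_i-\ell_i)/(1-\ell_i)$. This is at most $h_i$, with equality exactly
when $\ell_i=0$. Since $h(M)=1$, the strategy is well defined, and it has
an atom at $\ell$ exactly when $\ell\ne0$.

Finally, we need a way to handle ties. A \emph{marked bid} is a bid vector
together with a set of marked items. The bidder wins ties on the marked
items and loses them on the others. Under an itemwise rule, a pure bid and
a seed define a marked bid, and the utility of the pure bid is the average
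over the seed of the utilities of these marked bids.

\begin{lemma}\label{lem:marked}
Fix the strategy of the opponent. Under any tie breaking rule, itemwise or
not, the utility of a marked bid is at most the supremum of the utilities
of pure bids. Under an itemwise rule this supremum is $\sup\ua$ for \AND{}
and $\sup\uo$ for \OR.
\end{lemma}

\begin{proof}
Raise the marked coordinates by $\epsilon$ and lower the positive unmarked
ones by $\epsilon$. Against a fixed bid of the opponent, and for small
$\epsilon$, the new bid wins every item that the marked bid wins, and any
further item that it wins is free. Monotonicity and Fatou's lemma give the
first claim. By averaging over the seed, the supremum over pure bids
therefore equals the supremum over marked bids under every itemwise rule.
One such rule gives all ties to the bidder, which proves the second claim.
\qed
\end{proof}

\section{Characterization of the equilibria}

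Given $\ell$, call a bid $x$ of \AND{} \emph{low} if $x\le\ell$, and
\emph{high} if $x_i>\ell_i$ for every $i$. Here is the main result.

\begin{theorem}\label{thm:main}
Let $w$ be strict, let $W>1$, and fix an itemwise tie breaking rule. Then
$(\mu,\nu)$ is an equilibrium if and only if the following hold for some
base $\ell$.
\begin{description}
\item[(O)] $\nu=\nu_\ell$.
\item[(A1)] \AND{} bids low with probability $a$ and high with probability
$1-a$. If $L<1$, then for every item $i$,
\[
F_i(z)=\frac{a(w_i-\ell_i)}{w_i-z}\qquad(\ell_i\le z\le h_i).
\]
\item[(A2)] $\uo(y)\le a(w(M)-L)$ for all $0\le y\le\ell$.
\item[(T)] Almost surely, when \AND{} bids low, he pays nothing and
$w(S)=w(M)$.
\end{description}
The base of an equilibrium is unique. The utility of \AND{} is $0$ and that
of \OR{} is $a(w(M)-L)$. The expected payments and welfare depend only on
the base, and the distribution of the allocation depends only on the base
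and the rule. If ties go to \OR, then every base occurs.
\end{theorem}

The high bids can thus be correlated in any way. Condition (A2) concerns
only the low bids, which never obtain the full bundle, and says that they
deter \OR{} from bidding below $\ell$. Given (O) and (A1), condition (T)
concerns only ties at $\ell$. The bases with $L\ge1$ give the Walrasian
outcomes in which \OR{} buys at prices $\ell$.

Without strictness, only the condition on \OR{} changes.

\begin{theorem}\label{thm:general}
Let $W>1$ and fix an itemwise rule, but do not assume that $w$ is strict.
Then $(\mu,\nu)$ is an equilibrium if and only if some base $\ell$
satisfies {\rm(A1)}, {\rm(A2)}, {\rm(T)} and
\begin{description}
\item[(O$'$)] $\ell\le Y\le h$ almost surely, and $\ua(x)\le0$ for
$\ell\le x\le h$. Almost surely, when \AND{} bids high, $\ua(X)=0$ and $S$
is additive.
\end{description}
The utilities are again $0$ and $a(w(M)-L)$, and every base occurs if ties
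go to \OR. If $w$ is not strict and ties go to \OR, then there is a
continuum of equilibria with base $0$ and the same $\mu$, in which \AND{}
wins $M$ with different probabilities.
\end{theorem}

For $m=2$ and an itemwise rule, the next statement is the characterization
of \cite{HKMN12}.

\begin{corollary}\label{cor:identical}
Let $w(T)=v>1/m$ for every nonempty $T$. Fix any measurable tie breaking
rule, possibly randomized and depending on all the bids. Then $(\mu,\nu)$
is an equilibrium if and only if
\begin{enumerate}
\item \OR{} picks a uniformly random item, bids on it with CDF
$(m-1)z/(1-z)$ on $[0,1/m]$, and bids $0$ on the other items, and
\item $F_i(z)=(v-1/m)/(v-z)$ on $[0,1/m]$ for all $i$, and
$\Pr[X=0]=1-1/(mv)$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:unit}
Let $w(T)=\max_{i\in T}w_i$, where $w_1\ge\dots\ge w_m>0$ and $W>1$, and
let $d=w_1-w_2$. The bases are the vectors $(\lambda,0,\dots,0)$ with
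$0\le\lambda\le d$. Given {\rm(A1)}, condition {\rm(A2)} reads
\[
(d-z)F_1(z)\le a(d-\lambda)\qquad(0\le z\le\lambda).
\]
Under every itemwise rule, each $\lambda\in(0,d)$ occurs in an equilibrium,
and the utility of \OR{} is strictly decreasing in $\lambda$.
\end{corollary}

Most of the work is in proving necessity. Section~\ref{sec:corr} uses
maximal correlation to define a probability $a$ and a vector $\ell$ from a
given equilibrium. Section~\ref{sec:lowhigh} examines the bids of \OR{}
that are least likely to win anything, and deduces that \AND{} always bids
low or high. This lets us split the utility of \OR{} by items in
Section~\ref{sec:split}. Section~\ref{sec:interval} derives the marginals
of \AND{} and shows that $a$ and $\ell$ satisfy~(\ref{eq:ah}).
Section~\ref{sec:one} uses strictness to find the strategy of \OR.
Section~\ref{sec:complete} proves sufficiency and the corollaries.

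\subsection{Maximal Correlation and the Lowest Bids}\label{sec:corr}

Until Section~\ref{sec:complete} we fix an equilibrium $(\mu,\nu)$, with
utilities $\Ua$ and $\Uo$. Both are nonnegative, since a player can bid
zero. In particular the expected payments are finite.

We write a marked bid of \OR{} with bid vector $y$ as $D=(D_1,\dots,D_m)$,
where $D_i=[0,y_i]$ if $i$ is marked and $D_i=[0,y_i)$ otherwise. It wins
the set $S=\{i:X_i\in D_i\}$. Let $u(D)$ be its utility, and let
\[
q_i(D)=\Pr[X_i\in D_i],\qquad p(D)=\Pr[S\ne\emptyset],
\]
where only $X$ is random. The bid $Y$ and the seed define a random marked
bid, independent of $X$, which we call the \emph{played} bid. By
Lemma~\ref{lem:marked}, $u(D)\le\Uo$ for every $D$. Hence $u(D)=\Uo$ for
almost every played $D$.

For $0<t<1$ let $x_i(t)=\min\{z:F_i(z)\ge t\}$. The bid
$x(t)=(x_1(t),\dots,x_m(t))$, with $t$ uniform, is the maximally correlated
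version of $\mu$ in the sense of \cite{HKMN12}.

\begin{lemma}\label{lem:corr}
For almost every $t$, the bid $x(t)$ is a best response of \AND. Almost
every played $D$ satisfies $p(D)=\max_i q_i(D)$.
\end{lemma}

\begin{proof}
Fix $D$. The set $\{t:x_i(t)\in D_i\}$ is an initial segment of $(0,1)$ of
length $q_i(D)$. So $x(t)$, with $t$ uniform, wins all the items with
probability $1-\max_iq_i(D)$, while $X$ does so with probability $1-p(D)$.
The expected payments agree, as they depend only on the marginals. Thus
switching to $x(t)$ gains $\Ex[p(D)-\max_iq_i(D)]$. The integrand is
nonnegative and no deviation gains, so it vanishes almost surely. The
correlated strategy is therefore a best response as well.
\qed
\end{proof}

Let $a$ be the essential infimum of $p(D)$ over the played bid.

\begin{lemma}\label{lem:apos}
$a>0$.
\end{lemma}

\begin{proof}
If $\Uo>0$, this follows from $u(D)\le w(M)p(D)$. Suppose $\Uo=0$. Bidding
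$z<w_i$ on item $i$ alone shows that $(w_i-z)F_i(z)\le0$. So $X_i\ge w_i>0$
almost surely, for every $i$. As $W>1$, the realized utility of \AND{} is
negative whenever he wins any item. Hence he almost surely wins nothing,
and $a=1$.
\qed
\end{proof}

This is the only use of $W>1$ in the proof of necessity. Now define
\[
B_i=\bigcup_{0<t<a}[0,x_i(t)],\qquad \ell_i=\sup B_i .
\]
Note that $\Pr[X_i\in B_i]\ge a$, and that $B_i=\{0\}$ if $\ell_i=0$.

\begin{lemma}\label{lem:floor}
$\Ua=0$. Almost every played $D$ has $y\ge\ell$, and has $B_i\subseteq D_i$
whenever $y_i>0$. In particular $\ell$ is finite, so $B=(B_1,\dots,B_m)$ is
a marked bid with bid vector $\ell$.
\end{lemma}

\begin{proof}
Let $t<a$. By Lemma~\ref{lem:corr}, almost every played $D$ has an item
with $q_i(D)>t$, and $x(t)$ loses that item. So $x(t)$ obtains no value.
For almost every such $t$ it is a best response. Hence $\Ua=0$, and these
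bids almost surely pay nothing. If $\ell_i>0$, take such values
$t_n\uparrow a$ with $x_i(t_n)>0$. Then almost surely $x_i(t_n)\in D_i$ for
all $n$, that is, $B_i\subseteq D_i$. If $\ell_i=0$, the claims about item
$i$ are immediate.
\qed
\end{proof}

\subsection{{\tt AND} Bids Low on All Items or on None}\label{sec:lowhigh}

So far each $B_i$ has been defined from a single marginal. The next lemma
shows that the $m$ events $X_i\in B_i$ coincide. Let
$N=\{i:X_i\in B_i\}$ be the set won by $B$.

\begin{lemma}\label{lem:align}
$\Pr[N=M]=a$ and $\Pr[N=\emptyset]=1-a$. Moreover,
$\Uo=u(B)=a(w(M)-L)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. Choose a $D$ that has $p(D)\le a+\epsilon$ and
$u(D)=\Uo$, and that satisfies the conclusions of Lemma~\ref{lem:floor}.
Let $S$ be the set it wins. By that lemma, $D$ pays at least as much as
$B$.

One of the intervals $B_i,D_i$ contains the other. Since
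$q_i(D)\le a+\epsilon$ and $q_i(B)\ge a$, we get
$\Pr[i\in S\setminus N]\le\epsilon$. So $S\subseteq N$ except with
probability $m\epsilon$, and
\[
\Ex\,w(S)\le\Ex\,w(N)-\Ex[w(N);S=\emptyset]+m\epsilon\,w(M).
\]
With $w_{\min}=\min_iw_i>0$ we also have
\[
\Ex[w(N);S=\emptyset]\ge w_{\min}\bigl(\Pr[N\ne\emptyset]-a-\epsilon\bigr).
\]
Subtracting the payments and letting $\epsilon\to0$ gives
\[
\Uo\le u(B)-w_{\min}\bigl(\Pr[N\ne\emptyset]-a\bigr).
\]
But $u(B)\le\Uo$ and $\Pr[N\ne\emptyset]\ge a$, so both hold with equality.
Each event $i\in N$ has probability at least $a$ and is contained in the
event $N\ne\emptyset$. All these events therefore agree up to null sets,
and the formula for $u(B)$ follows.
\qed
\end{proof}

Since $B$ is optimal, we can learn more by modifying it.

\begin{lemma}\label{lem:lowhigh}
We have $\ell\in P$, and for every item $i$,
\begin{equation}\label{eq:envelope}
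(w_i-z)F_i(z)\le a(w_i-\ell_i)\qquad(z\ge\ell_i).
\end{equation}
\AND{} bids low with probability $a$ and high with probability $1-a$, and
up to a null set he bids low exactly when $N=M$. Condition {\rm(A2)} holds.
\end{lemma}

\begin{proof}
The marked bid that uses $B_i$ for $i\in T$ and the empty interval
elsewhere has utility $a(w(T)-\ell(T))$. This is at most $a(w(M)-L)$, so
$\ell\in P$. Replacing $B_i$ by $[0,z]$, where $z\ge\ell_i$, changes the
utility of $B$ by
\[
(w_i-z)(F_i(z)-a)-a(z-\ell_i)=(w_i-z)F_i(z)-a(w_i-\ell_i),
\]
which proves~(\ref{eq:envelope}).

We claim that $F_i(\ell_i)=a$. If $\ell_i<w_i$, this follows from
(\ref{eq:envelope}) at $z=\ell_i$ and from $F_i(\ell_i)\ge q_i(B)=a$. If
$\ell_i=w_i$, then $\ell_i=w(M)-w(M\setminus\{i\})$, so giving up item $i$
from $M$ leaves the utility of \OR{} unchanged. Replacing $B_i$ by $[0,z]$
with $z<\ell_i$ then gains $(\ell_i-z)F_i(z)$. Hence $F_i$ vanishes below
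$\ell_i$. As $q_i(B)=a>0$, this forces $B_i=[0,\ell_i]$, and again
$F_i(\ell_i)=a$.

Thus each event $X_i\le\ell_i$ agrees with $N=M$ up to a null set, which
gives the claims on low and high bids. Finally, (A2) says that
$\uo(y)\le\Uo$, and this holds by Lemma~\ref{lem:marked}.
\qed
\end{proof}

\subsection{The Utility of {\tt OR} Splits by Items}\label{sec:split}

The following identity does not assume equilibrium. We use it in both
directions of the characterization.

\begin{lemma}\label{lem:identity}
Suppose that \AND{} bids low with probability $a$ and high otherwise. Let
$D$ be a marked bid with $y\ge\ell$ which, against almost every low bid,
wins all items with $y_i>0$. Let $s_i=\Pr[X\text{ is high and }i\in S]$.
Then
\begin{equation}\label{eq:identity}
\begin{split}
a(w(M)-L)-u(D)={}&\Ex[w(M)-w(S);X\text{ low}]+\Ex[\sigma(S);X\text{ high}]\\
&+\sum_i\bigl[a(w_i-\ell_i)-(w_i-y_i)(a+s_i)\bigr].
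\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The expected payment of $D$ is $\sum_iy_i(a+s_i)$. Low bids contribute
$aw(M)-\Ex[w(M)-w(S);X\text{ low}]$ to its expected value, and high bids
contribute $\sum_iw_is_i-\Ex[\sigma(S);X\text{ high}]$. Collecting terms
gives~(\ref{eq:identity}).
\qed
\end{proof}

Note that $a+s_i\le F_i(y_i)$. The difference is the probability that
\AND{} bids high and wins item $i$ in a tie.

\begin{lemma}\label{lem:tight}
Condition {\rm(T)} holds, and $S$ is almost surely additive when \AND{}
bids high. Almost every played $D$ satisfies
\begin{equation}\label{eq:tight}
(w_i-y_i)(a+s_i)=a(w_i-\ell_i)\qquad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:floor}--\ref{lem:lowhigh}, identity~(\ref{eq:identity})
applies to almost every played $D$, with left side $0$. The two
expectations on the right are nonnegative. So is each bracket: by
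(\ref{eq:envelope}) if $y_i\le w_i$, and because $\ell_i\le w_i$ otherwise.
Hence all the terms vanish. Also, a low bid pays nothing, since it is zero
on the items with $\ell_i=0$ and almost surely lies in $B_i\subseteq D_i$
on the others.
\qed
\end{proof}

\subsection{The Bids above the Base Have No Gaps}\label{sec:interval}

Let $h_i=a\ell_i+(1-a)w_i$.

\begin{lemma}\label{lem:interval}
Suppose $a<1$. For every item $i$ we have $\ell_i<w_i$, the support of
$Y_i$ is $[\ell_i,h_i]$, and $F_i(z)=a(w_i-\ell_i)/(w_i-z)$ on this
interval.
\end{lemma}

\begin{proof}
If $\ell_i=w_i$, then (\ref{eq:tight}) gives $Y_i=\ell_i$ almost surely.
\AND{} would then gain by replacing $X_i$ with $(X_i+\ell_i)/2$ in his high
bids. So $\ell_i<w_i$.

Let $\Phi(z)=a(w_i-\ell_i)/(w_i-z)$. This function is continuous and
strictly increasing on $[\ell_i,w_i)$, with $\Phi(\ell_i)=a$ and
$\Phi(h_i)=1$. By (\ref{eq:tight}) and (\ref{eq:envelope}), almost every
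played $D$ has $y_i<w_i$ and
\[
\Phi(y_i)=a+s_i\le F_i(y_i)\le\Phi(y_i).
\]
So equality holds throughout. It follows that the support $\Sigma$ of $Y_i$
lies in $[\ell_i,h_i]$, and that a high bid almost never wins item $i$ in a
tie. As $F_i$ is upper semicontinuous and $F_i\le\Phi$, the set of points
of $[\ell_i,h_i]$ where $F_i=\Phi$ is closed. Thus $F_i=\Phi$ on all of
$\Sigma$.

By (T), \OR{} wins something against almost every low bid, so
$p(D)\ge a+s_i=\Phi(y_i)$. The essential infimum of $p(D)$ is
$a=\Phi(\ell_i)$, and therefore $\ell_i\in\Sigma$.

Suppose $\Sigma\ne[\ell_i,h_i]$. Then $\Sigma$ is disjoint from a nonempty
interval $(b,c)$, where $b\in\Sigma$, $b<h_i$, and either $c\in\Sigma$ or
$c=\infty$. In both cases $\Pr[b<X_i\le c]>0$, because $F_i=\Phi$ on
$\Sigma$. A bid with $b<X_i\le c$ is high and so does not win ties. Hence,
almost surely, it wins item $i$ exactly when $Y_i\le b$. This event has
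positive probability, as $b\in\Sigma$ and $\Sigma$ misses $(b,c)$.
Replacing $X_i$ with $(X_i+b)/2$ in these bids keeps the allocation and
strictly lowers the expected payment of \AND, a contradiction.
\qed
\end{proof}

\begin{lemma}\label{lem:necessary}
We have $h(M)\ge1$. The vector $\ell$ is a base, $a$ is given
by~{\rm(\ref{eq:ah})}, and {\rm(A1)} and {\rm(O$'$)} hold.
\end{lemma}

\begin{proof}
If $a=1$, then $s_i=0$ and (\ref{eq:tight}) gives $Y=\ell=h$. Together with
Lemma~\ref{lem:interval}, this shows that $\ell\le Y\le h$ almost surely in
all cases. By Lemma~\ref{lem:marked}, $\ua\le\Ua=0$ everywhere. In
particular $1-h(M)=\ua(h)\le0$. For $a=1$ this says $L\ge1$, and we are
done, since there are no high bids.

Let $a<1$. By Lemma~\ref{lem:interval},
\begin{equation}\label{eq:curve}
x_i(t)=w_i-\frac{a(w_i-\ell_i)}{t}>\ell_i\qquad(a<t<1).
\end{equation}
Such a bid is positive on every item and wins some item with positive
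probability. If its coordinates summed to more than $1$, its utility would
be negative. By Lemma~\ref{lem:corr}, $\sum_ix_i(t)\le1$ for almost every
$t>a$, and letting $t\to1$ gives $h(M)\le1$. Hence $W-a(W-L)=h(M)=1$ and
$L<h(M)=1$. So $\ell$ is a base, and (\ref{eq:ah}) and (A1) hold.

High bids have atomless marginals, so they tie with probability zero. Thus
$\ua(X)=\Ua=0$ for almost every high bid. The additivity of $S$ was shown
in Lemma~\ref{lem:tight}.
\qed
\end{proof}

\subsection{{\tt OR} Raises at Most One Item}\label{sec:one}

Suppose that $h(M)=1$, and that $Y\ge\ell$ differs from $\ell$ on at most
one item. For $x\ge\ell$ the events $Y_i>x_i$ are disjoint, so
$\Pr[Y\le x]=1-\sum_i(1-G_i(x_i))$. Therefore
\begin{equation}\label{eq:separate}
\ua(x)=\sum_ig_i(x_i),\qquad\text{where }g_i(z)=(1-z)G_i(z)-(1-h_i).
\end{equation}

\begin{lemma}\label{lem:one}
If $w$ is strict, then $\nu=\nu_\ell$.
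\end{lemma}

\begin{proof}
If $a=1$ we already know that $Y=\ell$, so let $a<1$. By
Lemma~\ref{lem:tight}, \OR{} wins at least one item against a low bid, and
by strictness she wins at most one against a high bid. With
Lemma~\ref{lem:corr} we get, for almost every played $D$,
\[
a+\sum_is_i=p(D)=\max_iq_i(D)\le a+\max_is_i .
\]
So at most one $s_i$ is positive. By (\ref{eq:tight}), $s_i=0$ implies
$y_i=\ell_i$. Thus \OR{} raises at most one item, and (\ref{eq:separate})
applies.

We have $g_j(h_j)=0$ for every $j$. Taking $x_j=h_j$ for $j\ne i$ in the
inequality $\ua(x)\le0$ shows that $g_i\le0$ on $[\ell_i,h_i]$. The sum
(\ref{eq:separate}) vanishes at almost every high bid, so each of its terms
does. Since $F_i$ has a positive density on $(\ell_i,h_i)$, the function
$g_i$ vanishes on a dense subset of this interval. By right continuity it
vanishes on $[\ell_i,h_i]$, which is~(\ref{eq:G}).
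\qed
\end{proof}

\subsection{Completing the Proofs}\label{sec:complete}

We first observe that, for any base, (O) and (A1) imply (O$'$). Against a
high bid, $\nu_\ell$ can win only the raised item, so $S$ is additive. If
$L<1$, then $\ua(x)=0$ for $\ell\le x\le h$ by (\ref{eq:separate}). If
$L\ge1$, then $h=\ell$ and $\ua(\ell)=1-L\le0$.

\begin{proofof}{Theorem~\ref{thm:general}}
Necessity follows from Lemmas~\ref{lem:lowhigh}, \ref{lem:tight}
and~\ref{lem:necessary}. For sufficiency, assume the four conditions. By
Lemma~\ref{lem:marked} it is enough to check deviations with $\ua$ and
$\uo$.

The low bids of \AND{} earn $0$ by (T). His high bids tie with probability
zero, so they earn $0$ by (O$'$). A bid $x\not\ge\ell$ never wins $M$, so
$\ua(x)\le0$. For $x\ge\ell$ we have $\ua(x)\le\ua(\min(x,h))\le0$. Thus
$\mu$ is a best response.

By (T), against almost every low bid \OR{} wins all items with $Y_i>0$,
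since otherwise \AND{} would pay. So Lemma~\ref{lem:identity} applies to
almost every played bid. The two expectations in (\ref{eq:identity}) vanish
by (T) and (O$'$). The brackets vanish by (A1), because
$\ell_i\le y_i\le h_i$ and $a+s_i=F_i(y_i)$. Hence \OR{} earns $a(w(M)-L)$.

Now take any bid $y$ and let $y'=\min(y,\ell)$. When \OR{} wins ties, $y$
and $y'$ win the same set against a low bid. Against a high bid, $y'$ wins
nothing, and $y$ wins only items with $y_i>\ell_i$. By subadditivity,
\begin{align*}
\uo(y)-\uo(y')&\le\sum_{i:\,y_i>\ell_i}
 \bigl[w_i(F_i(y_i)-a)-y_iF_i(y_i)+a\ell_i\bigr]\\
&=\sum_{i:\,y_i>\ell_i}\bigl[(w_i-y_i)F_i(y_i)-a(w_i-\ell_i)\bigr].
\end{align*}
Each term is $0$ if $y_i\le h_i$, and is $h_i-y_i<0$ otherwise. With (A2)
we get $\uo(y)\le a(w(M)-L)$. Thus $\nu$ is a best response.

Next let ties go to \OR, and let $\ell$ be any base. Let $\mu_\ell$ draw
$t$ uniformly from $(0,1)$, and bid $\ell$ if $t\le a$ and the vector
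(\ref{eq:curve}) otherwise. The pair $(\mu_\ell,\nu_\ell)$ satisfies (O),
(A1) and (T). For $y\le\ell$ we have $\uo(y)=a(w(T)-\ell(T))$ with
$T=\{i:y_i=\ell_i\}$, so (A2) follows from $\ell\in P$. Hence every base
occurs.

Finally, suppose that ties go to \OR{} and that $\{1,2\}$ is additive. Take
$\ell=0$ and $\mu=\mu_0$. Then $h_i=w_i/W$, and every bid of \AND{} is a
multiple of $h$. For small $\eta\ge0$ let
\[
G_i^\eta(z)=\frac{1-h_i-\eta(1-z/h_i)}{1-z}\qquad(i=1,2,\quad 0\le z\le h_i),
\]
and let $G_i^\eta$ be given by (\ref{eq:G}) for $i>2$. With probability
$2\eta$, let \OR{} bid $(\xi h_1,\xi h_2,0,\dots,0)$ with $\xi$ uniform in
$[0,1]$. Otherwise she bids on a single item. Her bids on item $i$ alone
have density $(G_i^\eta)'-2\eta/h_i$ on $(0,h_i)$ if $i\le2$, and
$(G_i^\eta)'$ if $i>2$. These densities are positive for small $\eta$.
Their masses are $h_i-\eta$ and $h_i$ respectively, so the total mass is
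$1$, and the marginals are the $G_i^\eta$.

For $0\le x\le h$ write $\xi_i=x_i/h_i$. The events $Y_1>x_1$ and $Y_2>x_2$
now intersect, with probability $2\eta(1-\max\{\xi_1,\xi_2\})$. Adding this
term to (\ref{eq:separate}) gives
\[
\ua(x)=-\eta(1-\xi_1)-\eta(1-\xi_2)+2\eta(1-\max\{\xi_1,\xi_2\})
=-\eta|\xi_1-\xi_2|.
\]
Against a high bid, \OR{} wins a subset of $\{1,2\}$ or a single item. So
(O$'$) holds, as does (T), and we have an equilibrium. The probability that
\AND{} wins $M$ equals his expected payment $\sum_i\Ex[X_iG_i^\eta(X_i)]$,
which is strictly decreasing in $\eta$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
Necessity follows from Lemmas~\ref{lem:lowhigh}, \ref{lem:tight},
\ref{lem:necessary} and~\ref{lem:one}. Since (O) and (A1) imply (O$'$),
Theorem~\ref{thm:general} gives sufficiency, the utilities, and the
occurrence of every base. The base is unique because $\ell_i$ is the
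smallest point in the support of $Y_i$.

The expected payments for item $i$ are $\Ex[Y_iF_i(Y_i)]$ for \OR{} and
$\int_{\ell_i}^{h_i}zG_i(z)F_i'(z)\,dz$ for \AND. Both depend only on
$\ell$. So does the welfare, which is the sum of the utilities and the
payments.

With probability $\int_{\ell_i}^{h_i}(F_i(z)-a)G_i'(z)\,dz$, \AND{} bids
high and $S=\{i\}$. In the remaining cases in which he bids high,
$S=\emptyset$. Let $T_0$ be the random set of items on which the rule
awards a tie at price $0$ to \OR. When \AND{} bids low, $Y_i=0$ implies
$X_i=\ell_i=0$, so almost surely
\begin{equation}\label{eq:lowalloc}
S=\{i:Y_i>0\}\cup T_0 .
\end{equation}
The distribution of $S$ is thus determined by the base and the rule.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:identical}}
Here $w$ is strict and $P=\{0\}$, so $a=1-1/(mv)$ and $h_i=1/m$. The two
listed conditions are (O) and (A1), and they imply (A2) and (T). This
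settles the case of an itemwise rule.

Now take an arbitrary rule. If the two conditions hold, then neither player
has an atom at a positive price. So any pure bid almost surely ties only at
price $0$, and its utility is at most $\ua$ or $\uo$. When the two
strategies meet, ties occur, up to a null set, only if $X=0$. In that case
\OR{} wins her chosen item anyway, and the utilities do not depend on the
rule. The pair is therefore still an equilibrium.

Conversely, let $(\mu,\nu)$ be an equilibrium. It suffices to show that it
is also an equilibrium under some itemwise rule. Let $S^-=\{i:Y_i>X_i\}$
and $S^+=\{i:Y_i\ge X_i\}$, so that $S^-\subseteq S\subseteq S^+$.

If $v\le1$, keep the strategies and give all ties to \AND. With
$\delta=\Pr[S^-=\emptyset\ne S]$ and $\pi=\Ex[X(S\setminus S^-)]$, the
utility of \AND{} changes by $\delta-\pi$ and that of \OR{} by
$\pi-v\delta$. By Lemma~\ref{lem:marked}, no bid earns more under the new
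rule than the old equilibrium utility. So both changes are nonpositive.
Their sum is $(1-v)\delta\ge0$, so both are zero, and $(\mu,\nu)$ is an
equilibrium under the new rule.

If $v>1$, give all ties to \OR. With $\delta=\Pr[S=\emptyset\ne S^+]$ and
$\pi=\Ex[X(S^+\setminus S)]$, the changes are $\pi-\delta$ and
$v\delta-\pi$. Their sum is $(v-1)\delta\ge0$, and the same argument
applies.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:unit}}
The bound $\ell_i\le w(M)-w(M\setminus\{i\})$ gives $\ell_1\le d$ and
$\ell_i=0$ for $i>1$, and all such vectors are bases. Against a low bid,
the bid $(z,0,\dots,0)$ with ties won obtains all items $i>1$. So its value
of $\uo$ is $aw_2+(d-z)F_1(z)$ for $z\le\lambda$, which gives the stated
form of (A2).

For $0<\lambda<d$, take $\nu_\ell$, take the high bids of $\mu_\ell$, and
choose the low bids so that $F_1(z)=a(d-\lambda)/(d-z)$ on $[0,\lambda]$.
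There is no atom at $\lambda$, so \OR{} wins item $1$ against almost every
low bid, and (T) holds under every itemwise rule. Her utility is
$(W-1)(w_1-\lambda)/(W-\lambda)$ for $\lambda\le1$ and $w_1-\lambda$ for
$\lambda\ge1$. It is strictly decreasing because $w_1<W$.
\end{proofof}

\section{Properties of the equilibria}

We now use the characterization to study uniqueness, existence and welfare.
The proofs are deferred to the Appendix. Let
\[
K=\{i:\ w(M\setminus\{i\})<w(M)\}
\]
be the set of items that \OR{} cannot replace. These items are the source
of multiplicity.

\begin{corollary}\label{cor:unique}
Let $w$ be strict and $W>1$. If $K=\emptyset$, then all equilibria under a
given itemwise rule have the same strategy of \OR, allocation
probabilities, expected payments and utilities. If $K\ne\emptyset$ and ties
go to \OR, then she has a continuum of equilibrium utilities.
\end{corollary}

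Existence depends only on how ties at price zero are broken. Recall that
$T_0$ is the random set of items on which such a tie goes to \OR.

\begin{theorem}\label{thm:exist}
Let $w$ be strict, let $W>1$, and fix an itemwise rule. If $K\ne\emptyset$,
an equilibrium exists if and only if $w(T_0\cup K)=w(M)$ almost surely. If
$K=\emptyset$, an equilibrium exists if and only if $w(T_0\cup\{j\})=w(M)$
almost surely for every item $j$.
\end{theorem}

For example, take a unit demand bidder with values $2,2,1$, and break ties
by independent fair coins. Then $K=\emptyset$ and the condition fails for
$j=3$, so there is no mixed Nash equilibrium. The existence statement of
\cite{HKMN11} thus does not extend from some tie breaking rule to every
rule, a question raised there.

For welfare we also cover the remaining range of $W$. The optimal welfare
is always $\max\{1,w(M)\}$.

\begin{proposition}\label{prop:small}
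If $W\le1$, then every equilibrium under an itemwise rule has optimal
welfare.
\end{proposition}

\begin{theorem}\label{thm:welfare}
For every monotone subadditive $w$ with positive single-item values, every
equilibrium under an itemwise rule obtains at least a
$\sqrt{2/m}-3/(2m)$ fraction of the optimal welfare. If $m\ge3$ and
$w(T)=1/\sqrt{2m}$ for every nonempty $T$, then every equilibrium obtains
at most a $\sqrt{2/m}+O(1/m)$ fraction.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{Bik99}
S.~Bikhchandani. Auctions of heterogeneous objects.
\emph{Games and Economic Behavior} 26:193--220, 1999.

\bibitem{Blu03}
A.~Blume. Bertrand without fudge.
\emph{Economics Letters} 78:167--168, 2003.

\bibitem{CKST16}
G.~Christodoulou, A.~Kov\'acs, A.~Sgouritsa and B.~Tang. Tight bounds for
the price of anarchy of simultaneous first price auctions.
arXiv:1312.2371, 2013.

\bibitem{FFGL13}
M.~Feldman, H.~Fu, N.~Gravin and B.~Lucier. Simultaneous auctions are
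(almost) efficient. In \emph{STOC}, 2013. arXiv:1209.4703.

\bibitem{FLN16}
M.~Feldman, B.~Lucier and N.~Nisan. Correlated and coarse equilibria of
single-item auctions. arXiv:1601.07702, 2016.

\bibitem{HKMN11}
A.~Hassidim, H.~Kaplan, Y.~Mansour and N.~Nisan. Non-price equilibria in
markets of discrete goods. In \emph{EC}, 2011. arXiv:1103.3950.

\bibitem{HKMN12}
A.~Hassidim, H.~Kaplan, Y.~Mansour and N.~Nisan. The AND-OR game:
Equilibrium characterization (working paper). In \emph{WINE}, 2012.
arXiv:1210.1757.

\bibitem{HKMN16}
A.~Hassidim, H.~Kaplan, Y.~Mansour and N.~Nisan. The AND-OR game.
\emph{ACM Transactions on Economics and Computation} 5(1), 2016.

\bibitem{KR10}
D.~Kovenock and B.~Roberson. The optimal defense of networks of targets.
Krannert School of Management Paper No.~1251, Purdue University, 2010.

\bibitem{SZ90}
L.~K. Simon and W.~R. Zame. Discontinuous games and endogenous sharing
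rules. \emph{Econometrica} 58:861--872, 1990.

\bibitem{Sze07}
B.~Szentes. Two-object two-bidder simultaneous auctions.
\emph{International Game Theory Review} 9(3):483--493, 2007.

\bibitem{SR03}
B.~Szentes and R.~W. Rosenthal. Three-object two-bidder simultaneous
auctions: Chopsticks and tetrahedra.
\emph{Games and Economic Behavior} 44(1):114--133, 2003.

\end{thebibliography}

\appendix

\section{Deferred Proofs}

\begin{proofof}{Corollary~\ref{cor:unique}}
Every base vanishes outside $K$. If $K=\emptyset$, the only base is $0$,
and Theorem~\ref{thm:main} applies. If $i\in K$, the vector with $\epsilon$
on item $i$ and $0$ elsewhere is a base for all small $\epsilon\ge0$. It
gives \OR{} the utility $(W-1)(w(M)-\epsilon)/(W-\epsilon)$, which is
strictly decreasing in $\epsilon$ because $w(M)<W$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:exist}}
Consider an equilibrium with base $\ell$. If $\ell=0$, then for each $j$,
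\OR{} bids on item $j$ alone with positive probability. By (T) and
(\ref{eq:lowalloc}), $w(T_0\cup\{j\})=w(M)$ almost surely. This implies the
stated condition whether or not $K$ is empty. If $\ell\ne0$, then
$K\ne\emptyset$ and $Y=\ell$ with positive probability. Since $\ell$
vanishes outside $K$, (T) and (\ref{eq:lowalloc}) give
$w(T_0\cup K)=w(M)$ almost surely.

Conversely, assume the stated condition. If $K=\emptyset$, it is precisely
(T) for the pair $(\mu_0,\nu_0)$, which satisfies the other three
conditions. If $K\ne\emptyset$, choose $\delta>0$ with
$2m\delta\le w(M)-w(M\setminus\{i\})$ for all $i\in K$. Then
\[
w(T)\le w(M)-2\delta|K\setminus T|\qquad\text{for all }T\subseteq M .
\]
So the vector $\ell$ that equals $\delta$ on $K$ and $0$ elsewhere is a
base. Let \OR{} play $\nu_\ell$, and let \AND{} use the high bids of
$\mu_\ell$. For his low bid, he draws a number uniformly from $[0,\delta]$,
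bids it on every item of $K$, and bids $0$ elsewhere. Against this bid
$S\supseteq T_0\cup K$ almost surely, so (T) holds. For $y\le\ell$, with
$r_i=y_i/\delta$,
\[
\frac{\uo(y)}{a}\le w(M)-\sum_{i\in K}\bigl[2\delta(1-r_i)+\delta r_i^2\bigr]
=w(M)-L-\delta\sum_{i\in K}(1-r_i)^2 .
\]
So (A2) holds as well, and Theorem~\ref{thm:main} gives an equilibrium.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:small}}
Suppose $\Uo>0$. Then $a>0$, as in Lemma~\ref{lem:apos}. The later lemmas
use $W>1$ only through $a>0$, so they give $h(M)\ge1$. But
\[
W-h(M)=a(W-L)\ge a(w(M)-L)=\Uo>0,
\]
which contradicts $W\le1$.

Hence $\Uo=0$, and $X_i\ge w_i$ almost surely, again as in
Lemma~\ref{lem:apos}. Thus $w(S)\le X(S)\le Y(S)$. Since $\Uo=0$, both
inequalities are almost surely tight. So \OR{} wins items only in ties, and
giving all ties to \AND{} would change his utility by
$\Ex[1-w(S);S\ne\emptyset]$. This is nonpositive by
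Lemma~\ref{lem:marked}, while $w(S)\le W\le1$. Therefore almost surely
$S=\emptyset$ or $w(S)=1$, and the welfare is $1$ in both cases.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:welfare}}
By Proposition~\ref{prop:small} we may assume $W>1$ and apply
Theorem~\ref{thm:general}. Let $V=w(M)$, so that $L\le V\le W\le mV$. If
$L\ge1$, the welfare is $V\ge1$, which is optimal. So let $L<1$.

When \AND{} bids low, the welfare is $V$. When he bids high, his expected
utility is zero and the revenue is at least $X(M)$. The utility of \OR{} is
then nonnegative, because $S$ is additive and $Y_i\le w_i$. By
(\ref{eq:curve}), the expected welfare $SW$ satisfies
\[
SW\ge aV+\int_a^1\Bigl(W-\frac{W-1}{t}\Bigr)dt\ge aV+\frac{1-a}{2}.
\]
The last step holds because the integrand is concave, and equals $L\ge0$ at
$t=a$ and $1$ at $t=1$.

If $V\le1/2$, then $1-a=(1-L)/(W-L)\ge(1-V)/(mV)$, and so
\[
SW\ge V+\frac{(1-V)(1/2-V)}{mV}\ge V+\frac1{2mV}-\frac3{2m}
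\ge\sqrt{\frac2m}-\frac3{2m}.
\]
If $1/2\le V\le1$, then $SW\ge1/2$. If $V>1$, then $a\ge1-1/W\ge1-1/V$, so
$SW\ge V-1+1/(2V)\ge V/2$. Since $\sqrt{2/m}-3/(2m)\le1/3$ for all $m$, the
lower bound follows.

For the upper bound let $v=1/\sqrt{2m}>1/m$, and use
Corollary~\ref{cor:identical}. The utility of \AND{} is zero, so the
probability that he wins $M$ equals his expected payment. This is at most
\[
\Ex[X(M)]=m\int_0^{1/m}z\,\frac{v-1/m}{(v-z)^2}\,dz\le\frac1{2(mv-1)} .
\]
Hence $SW\le v+1/(2(mv-1))=\sqrt{2/m}+O(1/m)$, while the optimal welfare
is~$1$.
\end{proofof}

\end{document}
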